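\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\rmt}{\mathrm{T}}
\newcommand{\rmf}{\mathrm{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bI}{\beta_{\max}^{\mathcal{I}}}
\newcommand{\bJ}{\beta_{\max}^{\mathcal{J}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}[1]{\mathbb{E}\big[#1\big]}
\DeclareMathOperator{\ran}{range}

\title{A short convergence proof for randomized extended block Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized extended block Kaczmarz algorithm of Du, Si, and Sun converges
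exponentially in the mean square to the minimum $\ell_2$-norm least squares
solution of any linear system. In this paper, we give a short proof of their
error bound, with the same hypotheses, stepsize range, and constants. The
auxiliary iterate and the three second moment estimates of the original proof
are replaced by one nonnegative quadratic form, which controls both the column
step and the row step. The same form gives a sharper bound. Since the argument
uses only two moments of the search direction, it also covers samplings that do
not come from partitions.
\end{abstract}

\section{Introduction}

Given a linear system
$$\A\mbf x=\mbf b,\qquad \mbf 0\neq\A\in\mathbb R^{m\times n},\quad
\mbf b\in\mathbb R^m,$$
the Kaczmarz method \cite{kaczmarz} enforces one equation at a time by orthogonal
projection. Strohmer and Vershynin \cite{sv} proved exponential convergence in
expectation for consistent systems of full column rank when rows are drawn with
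probabilities proportional to their squared norms. For inconsistent systems, this
randomized Kaczmarz (RK) algorithm reaches only a neighborhood of the solution
\cite{needell}.

The natural target for a general system is $\A^\dag\mbf b$, the least squares
solution of smallest $\ell_2$-norm. The randomized extended Kaczmarz (REK)
algorithm of Zouzias and Freris \cite{zf} finds it by alternating RK steps for
$\A^\rmt\mbf z=\mbf 0$ and for $\A\mbf x=\mbf b-\mbf z$. Du \cite{du} gave a
tight bound for REK, and Needell, Zhao, and Zouzias \cite{nzz} gave a block
version based on projections. Using instead the averaged block steps of Necoara
\cite{necoara}, Du, Si, and Sun \cite{dss} obtained the pseudoinverse-free
randomized extended block Kaczmarz (REBK) algorithm, also known as REABK.

Their main result \cite[Theorem 7]{dss} bounds the mean square error of the REBK
iterate $\mbf x^k$. Its proof follows \cite{zf,du}. It introduces an auxiliary
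iterate $\widehat{\mbf x}^k$, the result of one step from $\mbf x^{k-1}$ for the
consistent system $\A\mbf x=\A\A^\dag\mbf b$, and then estimates
\begin{equation}\label{three}
\E{\|\mbf z^k-(\mbf I-\A\A^\dag)\mbf b\|_2^2},\qquad
\E{\|\mbf x^k-\widehat{\mbf x}^k\|_2^2},\qquad
\E{\|\widehat{\mbf x}^k-\A^\dag\mbf b\|_2^2}
\end{equation}
in three separate computations, which are joined by Young's inequality.

Later work has treated general sampling matrices \cite{ds}, adaptive stepsizes
\cite{zhsx}, and Bregman variants \cite{sltw,dxyy}. Closest to our argument is
that of Sch\"opfer, Lorenz, Tondji, and Winkler
\cite[proof of Theorem 4.2]{sltw}, who expand the error of the row step directly,
without an auxiliary iterate. In the Euclidean case their stepsize is the inverse
squared spectral norm of the chosen block, and for this choice the cross term
between the errors in $\mbf x$ and $\mbf z$ cancels. They handle the column step
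by a separate convergence theorem, and they state their rate with unspecified
constants. For the general stepsizes of \cite{dss}, the cross term does not
cancel.

In this paper, we prove the full theorem of \cite{dss} from a single expansion
of a square. We keep the residual in one piece and average over the block first,
as is usual for stochastic gradient methods (see \cite{nsw} for their relation
to RK). This bounds the error after a step by an explicit quadratic form. The
form is nonnegative because it bounds a mean square, and nonnegativity alone
removes the cross term, at exactly the cost allowed by the theorem. The three
estimates for \eqref{three} reduce to setting one argument of the form to zero.

{\it Organization of the paper}. Section 2 recalls the algorithm, proves the
theorem of \cite{dss}, and then refines it. The proof of that theorem consists of
Lemma \ref{step} and Theorem \ref{main} only. Section 3 compares the refined
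bound with exact errors in two examples, and Section 4 concludes.

{\it Notation}. We follow \cite{dss}, and write $[m]=\{1,\ldots,m\}$. The
transpose, Moore--Penrose pseudoinverse, column space, spectral norm, and
Frobenius norm of $\A$ are $\A^\rmt$, $\A^\dag$, $\ran(\A)$, $\|\A\|_2$, and
$\|\A\|_\rmf$. Its largest and smallest nonzero singular values are
$\sigma_1(\A)$ and $\sigma_r(\A)$. Index sets select rows, columns, and entries,
as in $\A_{\cI,:}$, $\A_{:,\cJ}$, and $\mbf b_\cI$. We put
$\mbf b_\bot:=\mbf b-\A\A^\dag\mbf b$, and recall that
$\A^\rmt\mbf b_\bot=\mbf 0$ and $\A^\dag\mbf b\in\ran(\A^\rmt)$. By convention,
$0^0=1$.

\section{The REBK algorithm and its convergence}

Algorithm 1 is the method of \cite{dss}. All indices are drawn independently.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} REBK \cite{dss}\\
\midrule
\quad Input: partitions $\{\cI_1,\ldots,\cI_s\}$ of $[m]$ and
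$\{\cJ_1,\ldots,\cJ_t\}$ of $[n]$,\\
\quad\phantom{Input:} a stepsize $\alpha>0$, and vectors
$\mbf z^0\in\mathbb R^m$, $\mbf x^0\in\mathbb R^n$\\
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw $j\in[t]$ with probability
$\|\A_{:,\cJ_j}\|_\rmf^2/\|\A\|_\rmf^2$\\[1mm]
\qquad $\mbf z^k=\mbf z^{k-1}-\dfrac{\alpha}{\|\A_{:,\cJ_j}\|_\rmf^2}\,
\A_{:,\cJ_j}(\A^\rmt\mbf z^{k-1})_{\cJ_j}$\\[4mm]
\qquad Draw $i\in[s]$ with probability
$\|\A_{\cI_i,:}\|_\rmf^2/\|\A\|_\rmf^2$\\[1mm]
\qquad $\mbf x^k=\mbf x^{k-1}-\dfrac{\alpha}{\|\A_{\cI_i,:}\|_\rmf^2}\,
(\A_{\cI_i,:})^\rmt(\A\mbf x^{k-1}-\mbf b+\mbf z^k)_{\cI_i}$\\[3mm]
\bottomrule
\end{tabular}
\end{center}

\subsection{The exponential convergence of the mean square error}

The bound involves the block constants
$$\bI:=\max_{i}\frac{\|\A_{\cI_i,:}\|_2^2}{\|\A_{\cI_i,:}\|_\rmf^2},\qquad
\bJ:=\max_{j}\frac{\|\A_{:,\cJ_j}\|_2^2}{\|\A_{:,\cJ_j}\|_\rmf^2},$$
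where the maxima run over the nonzero blocks (zero blocks are never drawn), and
the rates
$$\eta:=1-\frac{(2\alpha-\alpha^2\bI)\sigma_r^2(\A)}{\|\A\|_\rmf^2},\qquad
\rho:=1-\frac{(2\alpha-\alpha^2\bJ)\sigma_r^2(\A)}{\|\A\|_\rmf^2}.$$
One lemma covers both steps of the algorithm.

\begin{lemma}\label{step}
Let the rows of $\M\neq\mbf 0$ be partitioned into blocks $\M_i=\M_{\cK_i,:}$
with $\|\M_i\|_2^2\leq\beta\|\M_i\|_\rmf^2$. Let $0<\alpha<2/\beta$ and
$\lambda:=1-(2\alpha-\alpha^2\beta)\sigma_r^2(\M)/\|\M\|_\rmf^2$. Given vectors
$\mbf u$ and $\mbf v$, draw $i$ with probability
$\|\M_i\|_\rmf^2/\|\M\|_\rmf^2$ and set
\begin{equation}\label{update}
\mbf u^+=\mbf u-\alpha\mbf g,\qquad
\mbf g=\frac{\M_i^\rmt(\M\mbf u+\mbf v)_{\cK_i}}{\|\M_i\|_\rmf^2}.
\end{equation}
If $\mbf u\in\ran(\M^\rmt)$, then for every $\ve>0$,
$$\E{\|\mbf u^+\|_2^2}\leq(1+\ve)\lambda\|\mbf u\|_2^2
+\Big(1+\frac1\ve\Big)\frac{\alpha^2\beta}{\|\M\|_\rmf^2}\|\mbf v\|_2^2.$$
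For $\mbf v=\mbf 0$, letting $\ve\to0$ gives
$\E{\|\mbf u^+\|_2^2}\leq\lambda\|\mbf u\|_2^2$. In particular, $\lambda\geq0$.
\end{lemma}

\begin{proof}
At first let $\mbf u$ and $\mbf v$ be arbitrary. The probability of a block
cancels one factor $\|\M_i\|_\rmf^2$, so summing over the nonzero blocks gives
\begin{equation}\label{moments}
\E{\mbf g}=\frac{\M^\rmt(\M\mbf u+\mbf v)}{\|\M\|_\rmf^2},\qquad
\E{\|\mbf g\|_2^2}\leq\frac{\beta\|\M\mbf u+\mbf v\|_2^2}{\|\M\|_\rmf^2},
\end{equation}
where the inequality uses
$\|\M_i^\rmt\mbf y\|_2^2\leq\beta\|\M_i\|_\rmf^2\|\mbf y\|_2^2$. Expanding
$\|\mbf u-\alpha\mbf g\|_2^2$, we get
\begin{equation}\label{form}
0\leq\E{\|\mbf u^+\|_2^2}\leq\|\mbf u\|_2^2
-\frac{2\alpha(\M\mbf u)^\rmt(\M\mbf u+\mbf v)
-\alpha^2\beta\|\M\mbf u+\mbf v\|_2^2}{\|\M\|_\rmf^2}=:q(\mbf u,\mbf v).
\end{equation}
Thus $q$ is a nonnegative quadratic form in the pair $(\mbf u,\mbf v)$. The cross
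terms of $q(\mbf u,\mbf v)$ and $q(\ve\mbf u,-\mbf v)/\ve$ are opposite, so
\begin{equation}\label{split}
q(\mbf u,\mbf v)\leq q(\mbf u,\mbf v)+\frac1\ve\,q(\ve\mbf u,-\mbf v)
=(1+\ve)\,q(\mbf u,\mbf 0)+\Big(1+\frac1\ve\Big)q(\mbf 0,\mbf v).
\end{equation}
It remains to read off
$$q(\mbf 0,\mbf v)=\frac{\alpha^2\beta\|\mbf v\|_2^2}{\|\M\|_\rmf^2},\qquad
q(\mbf u,\mbf 0)=\|\mbf u\|_2^2
-\frac{(2\alpha-\alpha^2\beta)\|\M\mbf u\|_2^2}{\|\M\|_\rmf^2}
\leq\lambda\|\mbf u\|_2^2.$$
The last inequality holds for $\mbf u\in\ran(\M^\rmt)$, since
$2\alpha-\alpha^2\beta>0$ and the eigenvalues of $\M^\rmt\M$ on that subspace are
at least $\sigma_r^2(\M)$.
\end{proof}

The main theorem of \cite{dss} follows by applying the lemma to $\A^\rmt$ and to
$\A$.

\begin{theorem}[{\cite[Theorem 7]{dss}}]\label{main}
Let $\mbf b\in\mathbb R^m$ be arbitrary. Run {\rm REBK} from
$\mbf z^0\in\mbf b+\ran(\A)$ and $\mbf x^0\in\ran(\A^\rmt)$ with
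$0<\alpha<2/\max(\bI,\bJ)$. Then for all $\ve>0$ and $k\geq0$,
\begin{align*}
\E{\|\mbf x^k-\A^\dag\mbf b\|_2^2}
&\leq(1+\ve)^k\eta^k\|\mbf x^0-\A^\dag\mbf b\|_2^2\\
&\quad+\Big(1+\frac1\ve\Big)
\frac{\alpha^2\bI\|\mbf z^0-\mbf b_\bot\|_2^2}{\|\A\|_\rmf^2}
\sum_{l=0}^{k-1}\rho^{k-l}(1+\ve)^l\eta^l.
\end{align*}
\end{theorem}

\begin{proof}
Put $\mbf w^k=\mbf z^k-\mbf b_\bot$ and $\mbf e^k=\mbf x^k-\A^\dag\mbf b$. Then
$\A^\rmt\mbf z^{k-1}=\A^\rmt\mbf w^{k-1}$ and
$\A\mbf x^{k-1}-\mbf b+\mbf z^k=\A\mbf e^{k-1}+\mbf w^k$. Hence the two steps of
iteration $k$ are \eqref{update} with
$$(\M,\mbf u,\mbf v,\mbf u^+)=(\A^\rmt,\mbf w^{k-1},\mbf 0,\mbf w^k)
\quad\text{and}\quad(\A,\mbf e^{k-1},\mbf w^k,\mbf e^k),$$
for which $(\beta,\lambda)=(\bJ,\rho)$ and $(\bI,\eta)$, respectively. In both
cases $\mbf u\in\ran(\M^\rmt)$: this holds for $k=1$ by hypothesis, and persists
because $\mbf g\in\ran(\M^\rmt)$. Apply Lemma \ref{step} to each step,
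conditionally on all indices drawn before that step, and take expectations. The
column steps give $\E{\|\mbf w^k\|_2^2}\leq\rho^k\|\mbf w^0\|_2^2$, and the row
step then gives
$$\E{\|\mbf e^k\|_2^2}\leq(1+\ve)\eta\,\E{\|\mbf e^{k-1}\|_2^2}
+\Big(1+\frac1\ve\Big)\frac{\alpha^2\bI\|\mbf w^0\|_2^2}{\|\A\|_\rmf^2}\,\rho^k.$$
Since $\eta\geq0$, induction on $k$ yields the bound.
\end{proof}

\begin{remark}
The invariance of the ranges, the use of $\sigma_r(\A)$, and the final scalar
recurrence are as in \cite{dss}, and \eqref{split} is the classical Young
inequality for a semidefinite form. The saving comes from splitting the form $q$
after averaging, instead of splitting the random error before averaging. One
computation, \eqref{moments}--\eqref{form}, then replaces the three for
\eqref{three}. The iterate $\widehat{\mbf x}^k$, the inequality for
$(\A\A^\rmt)^2$ in \cite[Lemma 5]{dss}, and the separate proof for $\mbf z^k$ in
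\cite[Lemma 6]{dss} are no longer needed.
\end{remark}

\begin{remark}
In \cite[Section 4]{dss}, samplings not based on partitions were expected to
need a more complicated analysis. Du and Sun \cite{ds} later treated such
samplings through the worst case of an eigenvalue over all samples. The proof
above needs no change for them. It uses only that each direction $\mbf g$ lies in
$\ran(\M^\rmt)$ and comes from a fresh random draw satisfying \eqref{moments} for
all $\mbf u$ and $\mbf v$. For example, let $\mbf g$ be the mean of $\tau$
independent single-row directions. Expanding its squared norm shows that
\eqref{moments} holds with
$$\beta=\frac1\tau+\Big(1-\frac1\tau\Big)\frac{\sigma_1^2(\A)}{\|\A\|_\rmf^2}$$
for both $\M=\A$ and $\M=\A^\rmt$. So Theorem \ref{main} holds for the resulting
extended method, with $\bI$ and $\bJ$ replaced by $\beta$. This constant is known
from the analysis of averaged RK for consistent systems \cite{rt,mtmn}.
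\end{remark}

\subsection{The refined estimate of the mean square error}

So far we have not needed the size of the cross term of $q$. Using it gives a
better rate, which depends on the numbers
$$\theta:=|1-\alpha\bI|,\qquad \mu:=\frac{\sigma_r^2(\A)}{\bI\|\A\|_\rmf^2}.$$
In this notation, $\eta=1-(1-\theta^2)\mu$.

\begin{theorem}\label{refined}
Under the hypotheses of Theorem \ref{main}, let $\ve>0$ satisfy
$(1+\ve)\theta^2\leq1$. Then the bound of Theorem \ref{main} holds with
$(1+\ve)\eta$ replaced throughout by $\eta_\ve:=\eta+\ve\theta^2\mu$.
\end{theorem}

\begin{proof}
Take $\M=\A$, $\beta=\bI$, and $\mbf u\in\ran(\A^\rmt)$ in \eqref{form}.
Completing the square and applying Young's inequality to it, we obtain
\begin{align*}
q(\mbf u,\mbf v)
&=\|\mbf u\|_2^2-\frac{\|\A\mbf u\|_2^2
-\|(1-\alpha\beta)\A\mbf u-\alpha\beta\mbf v\|_2^2}{\beta\|\A\|_\rmf^2}\\
&\leq\|\mbf u\|_2^2
-\frac{1-(1+\ve)\theta^2}{\beta\|\A\|_\rmf^2}\|\A\mbf u\|_2^2
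+\Big(1+\frac1\ve\Big)\frac{\alpha^2\beta}{\|\A\|_\rmf^2}\|\mbf v\|_2^2\\
&\leq\eta_\ve\|\mbf u\|_2^2
+\Big(1+\frac1\ve\Big)\frac{\alpha^2\beta}{\|\A\|_\rmf^2}\|\mbf v\|_2^2.
\end{align*}
Now use this estimate for the row step in the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}
We have $\mu\leq1$, because
$\|\A\|_2^2\leq\sum_i\|\A_{\cI_i,:}\|_2^2\leq\bI\|\A\|_\rmf^2$. As $\theta<1$, it
follows that $\eta\geq\theta^2\geq\theta^2\mu$. Hence Theorem \ref{refined}
applies whenever $(1+\ve)\eta\leq1$, and $\eta_\ve\leq(1+\ve)\eta$. In Theorem
\ref{main}, a rate $(1+\ve)\eta<1$ forces $1+1/\ve>1/(1-\eta)$, which is large for
ill-conditioned $\A$. In Theorem \ref{refined} with $\theta>0$, the choice
$1+\ve=1/\theta$ gives the rate $1-(1-\theta)\mu<1$ with $1+1/\ve=1/(1-\theta)$.
Rates with a similar dependence on $\ve$ appear for related algorithms in
\cite[Theorem 6]{ds} and \cite[Theorem 3.4]{zhsx}.
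\end{remark}

\begin{remark}
If the stepsize in Theorem \ref{refined} is $\alpha=1/\bI$, then $\theta=0$. This
is the cancellation used in \cite{sltw}. Letting $\ve\to\infty$ gives
\begin{equation}\label{free}
\E{\|\mbf x^k-\A^\dag\mbf b\|_2^2}\leq\eta^k\|\mbf x^0-\A^\dag\mbf b\|_2^2
+\frac{\|\mbf z^0-\mbf b_\bot\|_2^2}{\bI\|\A\|_\rmf^2}
\sum_{l=0}^{k-1}\rho^{k-l}\eta^l.
\end{equation}
For single rows and columns, this is the REK bound of \cite{du}, recalled in
\cite[Remark 8]{dss}.
\end{remark}

\section{Exact examples}

Numerical experiments with Algorithm 1 can be found in \cite{dss}. Here we
compute the error exactly in two cases, with $\mbf e^k$ and $\mbf w^k$ as in the
proof of Theorem \ref{main}.

First, let $\A$ be the identity of order $s\tau$, let all blocks have size $\tau$,
and let $\alpha=\tau=1/\bI$. Then $\eta=\rho=1-1/s$. The column step sets a
uniformly chosen block of $\mbf w^{k-1}$ to zero. The row step overwrites a
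uniformly chosen block of $\mbf e^{k-1}$ with the same block of $-\mbf w^k$.
Therefore
$$\E{\|\mbf e^k\|_2^2}
=\eta\,\E{\|\mbf e^{k-1}\|_2^2}+\frac{\eta^k}{s}\|\mbf w^0\|_2^2
=\eta^k\Big(\|\mbf e^0\|_2^2+\frac ks\|\mbf w^0\|_2^2\Big),$$
and \eqref{free} is attained for every block size.

Second, let $m=n=1$, $\A=1$, and $\alpha\in(0,2)$ with $\alpha\neq1$. Then
$\eta=\rho=(1-\alpha)^2$ and
$\mbf e^k=(1-\alpha)^k(\mbf e^0-k\alpha\mbf w^0)$. If $\mbf w^0\neq\mbf 0$, the
squared error is of order $k^2\eta^k$. So a bound of order $k\eta^k$, as in
\eqref{free}, cannot hold for all admissible stepsizes.

\section{Concluding remarks}

We have derived the mean square bound of Du, Si, and Sun from a single one-step
estimate, applied to $\A^\rmt$ and to $\A$. The quadratic form behind this
estimate also gives a sharper bound and covers other unbiased samplings. The
experiments in \cite{dss} show convergence for some stepsizes beyond
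$2/\max(\bI,\bJ)$. Our results do not cover these stepsizes. A finer second moment
bound in \eqref{moments} would be a natural way to approach them.

\end{document}
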